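# A Generic Isometry Theorem for Multiparameter Persistent Homology Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Topological data analysis describes a data set by splitting its persistent homology into indecomposable summands. With one filtration parameter, this is justified by the isometry theorem: the bottleneck distance between two decompositions equals the interleaving distance between the modules. With several parameters the theorem fails, and an arbitrarily small perturbation can make any finitely presented module indecomposable. In this article, we show that the theorem nevertheless holds locally at generic smooth functions. For every closed manifold $X$ and every $n$, there is an open dense set of $C^{2n+1}$ maps $X\to\mathbb R^n$ around each of which the number of summands is finite and constant, and the two distances are equal. No assumption is made on the summands. We prove the same result in o-minimal families of multifiltrations. We also give a polynomial-time algorithm that recovers the summands of such a module with error $4\varepsilon$ from any finitely presented $\varepsilon$-approximation, once $\varepsilon$ is small enough. As a consequence, decompositions and their representations can be estimated from samples at the same rates as the modules themselves.

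## 1 Introduction

Topological Data Analysis (TDA) summarizes a data set through the homology of a growing family of spaces built on it. The resulting *persistence module* is split into indecomposable summands, which are read as the individual features of the data. With one filtration parameter, this reading rests on the *isometry theorem* [13, 20]. It says that the *interleaving distance* $d_{\rm I}$, which compares modules and is controlled by the noise in the data, equals the *bottleneck distance* $d_{\rm B}$, which matches summands one by one.

Many data sets call for $n\ge2$ parameters, such as a scale and a density. Decompositions still exist and are unique [4], but the isometry theorem is false. Botnan and Lesnick [8] showed that $d_{\rm B}/d_{\rm I}$ is unbounded. Bauer and Scoccola [5] showed that every finitely presented module is a limit of indecomposable ones. Decomposition is therefore discontinuous at every such module with two or more summands, which is often taken as a reason to avoid decompositions.

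Yet decompositions do well in practice. Loiseaux, Carrière and Blumberg [22] turn candidate decompositions [23] into vectors by pooling over their summands. Some of their representations are controlled only by $d_{\rm B}$, whereas their sampling errors are bounded only in $d_{\rm I}$. In their experiments, these representations still converge at about the rate of $d_{\rm I}$ [22, Section 4.1]. This raises two questions. Does the instability occur for the perturbations that come from smooth estimators? And can the decomposition of a population module be estimated from a sample? We answer both for the true decomposition into indecomposables.

**Contributions.** We prove the following results.

- The equality $d_{\rm B}=d_{\rm I}$ holds near a generic smooth function, for any number of parameters, in any homology dimension and over any field (Theorem 1). This is our main result. It also holds near generic members of definable families, which need not be smooth (Theorem 2).
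- Under arbitrary noise of small size $\varepsilon$, the summands of these modules can be recovered in polynomial time with error $4\varepsilon$ (Theorem 3).
- Decompositions of kernel density multifiltrations and of measure bifiltrations can be estimated from $N$ points at rate $N^{-1/2}$ in the bottleneck distance (Section 4).

**Related work.** Earlier matching theorems restrict the summands, for instance to rectangles or blocks [6, 8]; see [1, 2] for recent local and Hausdorff variants. For general modules, the closest result is due to Bjerkevik [7]: two $\varepsilon$-interleaved modules have a common $2r\varepsilon$-refinement, where $r$ is the maximal pointwise dimension. It needs no genericity, but it does not match summands, and its factor $r$ cannot be removed in general. Vipond [30] compares $d_{\rm I}$ locally with the matching distance, which does not involve decompositions. Generic maps to $\mathbb R^2$ are studied in [10, 11, 31], and convergence rates in $d_{\rm I}$ are given in [3, 22].

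We borrow two ideas. The first comes from microlocal sheaf theory: derived morphisms from a sheaf to its translates change only at lengths of Reeb chords [21, 29], and families without short chords are well behaved [25]. Proposition 2 is an elementary counterpart for homology modules. The second is that of homology inference [13, 28], where noise is removed by taking an image between two scales. Theorem 3 applies it to endomorphism algebras.

**Outline.** Section 2 fixes notation. Section 3 introduces rigidity and states our theorems. Section 4 derives convergence rates, and Section 5 concludes. The theorems are proved in the appendices.

## 2 Background

**Multiparameter persistent homology.** Fix a field and a homology dimension $k$. We order $\mathbb R^n$ coordinatewise, write $a\ll b$ if $a_i<b_i$ for all $i$, and set $\mathbf 1=(1,\dots,1)$. A *module* is a functor $\mathbb M$ from $\mathbb R^n$ to vector spaces.

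An *open multifiltration* of a space $X$ is an open set $E\subseteq X\times\mathbb R^n$ whose slices $E_a=\{x:(x,a)\in E\}$ increase with $a$. Its module is $\mathbb M_E(a)=H_k(E_a)$, with singular homology. For a continuous $f:X\to\mathbb R^n$, we write $\mathbb M_f$ for the module of $\{(x,a):f(x)\ll a\}$. Closed sublevel sets give a module at interleaving distance zero from $\mathbb M_f$.

**Morphisms.** Let $\mathbb M[t](a)=\mathbb M(a+t\mathbf 1)$. We call $\mathrm{Hom}^t(\mathbb M,\mathbb M')=\mathrm{Hom}(\mathbb M,\mathbb M'[t])$ the space of morphisms of *degree* $t$. Degrees add under composition. For $t\ge0$, the transition maps of any module form a morphism $\sigma^t$ of degree $t$, which commutes with all morphisms. If $\mathrm{End}(\mathbb M)$ is finite dimensional, its unit is a sum of primitive orthogonal idempotents $e_1,\dots,e_m$, and $\mathbb M=\bigoplus_i e_i\mathbb M$ is the decomposition of $\mathbb M$ into indecomposables.

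**Distances.** An *$\varepsilon$-interleaving* is a pair of morphisms $\varphi:\mathbb M\to\mathbb M'$ and $\psi:\mathbb M'\to\mathbb M$ of degree $\varepsilon$ with $\psi\varphi=\sigma^{2\varepsilon}$ and $\varphi\psi=\sigma^{2\varepsilon}$. The distance $d_{\rm I}$ is the infimum of such $\varepsilon$. The distance $d_{\rm B}$ is the infimum of the $\varepsilon$ for which $\mathbb M\cong\bigoplus_i M_i$ and $\mathbb M'\cong\bigoplus_i M_i'$, with all summands indecomposable or zero and each $M_i$ $\varepsilon$-interleaved with $M_i'$. One has $d_{\rm I}\le d_{\rm B}$, and the modules $\mathbb M_f$ and $\mathbb M_g$ are $\|f-g\|_\infty$-interleaved.

**Definable sets.** "Definable" refers to an o-minimal expansion of the real field [15, 16]. Semialgebraic sets are definable. Compact analytic submanifolds of $\mathbb R^D$, and analytic maps on them, are definable in $\mathbb R_{\rm an}$. We use definable choice, cell decomposition, triangulation, and the following facts.

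- A definable subset of $\mathbb R$ is finite or contains an interval. A definable map on an open set is $C^1$ outside a set of smaller dimension.
- A set definable in $\mathbb R_{\rm an}$ is a finite union of $C^\infty$ submanifolds.
- (Hardt triviality.) Given a continuous definable map and finitely many definable subsets of its source, the target has a finite definable partition such that, over each piece, the map is a trivial bundle compatibly with the subsets.

## 3 Rigidity: a criterion for stable decompositions

In this section, we introduce an algebraic quantity that controls the stability of a decomposition, and a geometric quantity that bounds it from below.

### 3.1 Rigidity radius and gap

**Definition 1.** The *rigidity radius* $\rho(\mathbb M)$ is the supremum of the $\rho\ge0$ such that
$$\mathrm{End}(\mathbb M)\to\mathrm{Hom}^t(\mathbb M,\mathbb M),\qquad \alpha\mapsto\sigma^t\alpha,$$
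is bijective for all $0\le t<\rho$. We set $\rho(\mathbb M)=0$ if $\mathrm{End}(\mathbb M)$ is infinite dimensional.

In other words, every approximate endomorphism of small degree comes from a unique exact one.

**Definition 2.** Let $X$ be a closed smooth manifold, let $f:X\to\mathbb R^n$ be $C^1$, and let $\Delta=\{\lambda\in\mathbb R^n:\lambda\ge0,\ \sum_i\lambda_i=1\}$. A triple $(x,\lambda,a)\in X\times\Delta\times\mathbb R^n$ is *critical* if
$$f(x)\le a,\qquad\langle\lambda,a-f(x)\rangle=0,\qquad\textstyle\sum_i\lambda_i\,d_xf_i=0.$$
Let $K_f(a)$ be the convex hull of the $\lambda$ that occur in a critical triple with $a$. A number $t>0$ is a *chord length* of $f$ if $K_f(a)\cap K_f(a+t\mathbf 1)\neq\varnothing$ for some $a$. We write $\mathrm{gap}(f)\in[0,\infty]$ for the infimum of the chord lengths.

**Relation to previous work.** These definitions extend familiar notions.

- For $n=1$, the chord lengths are the positive differences of critical values.
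- For $n=2$, the points $a$ with $K_f(a)\ne\varnothing$ form the extended Pareto grid of [11]. A chord is a diagonal segment joining two of its points with a common normal. At a crossing, all intermediate normals count.
- For a finitely presented module, $\rho$ is at least the smallest positive difference between corresponding coordinates of the grades in a presentation. Indeed, smaller shifts do not change the vector spaces at these grades. This kind of radius appears in [30]. It tends to zero when a discretization is refined, so it gives no information about smooth functions.

### 3.2 Metric properties

Rigidity gives an isometry theorem, and the gap gives rigidity.

**Proposition 1.** *Let $\mathbb M$ and $\mathbb M'$ be $\varepsilon$-interleaved, with $4\varepsilon<\min(\rho(\mathbb M),\rho(\mathbb M'))$. Then $\mathrm{End}(\mathbb M)\cong\mathrm{End}(\mathbb M')$, and there is a bijection between the indecomposable summands under which matched summands are $\varepsilon$-interleaved. In particular, $d_{\rm B}(\mathbb M,\mathbb M')=d_{\rm I}(\mathbb M,\mathbb M')$.*

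**Proposition 2.** *Every $C^1$ map $f$ from a closed manifold to $\mathbb R^n$ satisfies $\rho(\mathbb M_f)\ge\mathrm{gap}(f)$.*

Proposition 1 requires both modules to be rigid, so we need a lower bound on the gap that is uniform over a whole neighborhood. Let
$$\mathcal U=\{f\in C^{2n+1}(X,\mathbb R^n):\ \mathrm{gap}\text{ is bounded below by a positive constant near }f\}.$$

**Theorem 1 (generic isometry theorem).** *Let $X$ be a closed smooth manifold and let $n\geq1$.*

1. *The set $\mathcal U$ is open and dense in $C^{2n+1}(X,\mathbb R^n)$.*
2. *Every $f\in\mathcal U$ has a neighborhood $\mathcal V$ with the following property. For all $g,g'\in\mathcal V$, in every homology dimension and over every field, $\mathbb M_g$ and $\mathbb M_{g'}$ have isomorphic endomorphism algebras and the same finite number of indecomposable summands, and*
$$d_{\rm B}(\mathbb M_g,\mathbb M_{g'})=d_{\rm I}(\mathbb M_g,\mathbb M_{g'})\le\|g-g'\|_\infty .$$
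3. *If $X$ is an analytic submanifold of $\mathbb R^D$ and $f$ is $C^\infty$, then $f+p\in\mathcal U$ for Lebesgue almost every polynomial map $p$ of degree at most $2n+1$.*

The proofs are in Appendices B, C and D. The required smoothness does not depend on the dimension of $X$, and the proof uses no classification of singularities.

**Remark 1.** There is no conflict with [5], where the perturbation is an arbitrary nearby module. Theorem 1 says that, at a generic function, no small smooth perturbation can glue or split summands. Appendix A shows that genericity is necessary, and that generic functions can have arbitrarily many summands.

Many multifiltrations are built from distance functions, piecewise linear functions or masses of balls, which are not smooth. The next result covers them.

**Theorem 2.** *Let $X\subseteq\mathbb R^D$ be closed and definable, and let $\Omega\subseteq\mathbb R^p$ be open and definable. Let $(E^\theta)_{\theta\in\Omega}$ be a definable family of open multifiltrations of $X$, with modules $\mathbb M_\theta$.*

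1. *One has $\rho(\mathbb M_\theta)>0$ for every $\theta$.*
2. *There is a definable $\Sigma\subset\Omega$ of dimension less than $p$ such that $\rho(\mathbb M_\theta)$ is bounded below by a positive constant near each $\theta_0\notin\Sigma$. If $\theta\mapsto\mathbb M_\theta$ is continuous for $d_{\rm I}$, then $d_{\rm B}(\mathbb M_\theta,\mathbb M_{\theta'})=d_{\rm I}(\mathbb M_\theta,\mathbb M_{\theta'})$ for all $\theta,\theta'$ near such a $\theta_0$.*

The proof is in Appendix E.

### 3.3 Recovery from noisy modules

A module $\mathbb M'$ computed from a mesh or a point cloud may have a tiny rigidity radius, and its decomposition may be far from that of the module $\mathbb M$ it approximates. In that case we decompose a different algebra.

**Definition 3.** Let $\mathbb M'$ be finitely presented and let $\varepsilon>0$. The *estimated decomposition* $\hat{\mathbb M}=\bigoplus_{i=1}^m\hat M_i$ is built as follows.

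1. Let $A=\mathrm{Hom}^{2\varepsilon}(\mathbb M',\mathbb M')/\{u:\sigma^{4\varepsilon}u=0\}$. Declare that $[u][v]=[w]$ when $\sigma^{4\varepsilon}uv=\sigma^{6\varepsilon}w$.
2. Write the unit of $A$ as a sum of primitive orthogonal idempotents $[u_1],\dots,[u_m]$.
3. Let $Q_i$ be the image of $\sigma^{4\varepsilon}u_i:\mathbb M'[-3\varepsilon]\to\mathbb M'[3\varepsilon]$. Decompose $Q_i$ into indecomposables, delete those on which $\sigma^{4\varepsilon}=0$, and call the rest $\hat M_i$.

**Theorem 3.** *Assume that $d_{\rm I}(\mathbb M,\mathbb M')<\varepsilon<\rho(\mathbb M)/16$. Then $A$ is a well-defined algebra, isomorphic to $\mathrm{End}(\mathbb M)$. There is a decomposition $\mathbb M=\bigoplus_{i=1}^mM_i$ into indecomposables such that each $\hat M_i$ is indecomposable, is a subquotient of $M_i$, and is $4\varepsilon$-interleaved with $M_i$. In particular,*
$$d_{\rm B}(\mathbb M,\hat{\mathbb M})\le4\varepsilon .$$
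*For fixed $n$, a fixed finite field and rational input, $\hat{\mathbb M}$ is computable in polynomial time from $\varepsilon$ and a presentation of $\mathbb M'$.*

The proof is in Appendix F. The constant $4$ depends neither on $n$ nor on pointwise dimensions.

**Remark 2.** An indecomposable subquotient of an interval module is an interval module. So if $\mathbb M$ decomposes into intervals, then so does $\hat{\mathbb M}$, even when $\mathbb M'$ does not.

## 4 Convergence rates

In this section, we turn error bounds in $d_{\rm I}$ into error bounds in $d_{\rm B}$.

**Kernel density multifiltrations.** Let $X$ be a closed analytic manifold embedded analytically in $\mathbb R^D$, and let $\kappa$ be a Gaussian kernel of fixed bandwidth. Given probability measures $\mu_1,\dots,\mu_n$ on $\mathbb R^D$, set $f=-(\kappa*\mu_1,\dots,\kappa*\mu_n)|_X$. Define $f_N$ in the same way from $N$ independent samples of each measure.

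**Corollary 1.** *The tuples $(\mu_1,\dots,\mu_n)$ for which $f\in\mathcal U$ form an open dense set for the total variation distance. For each of them there are $c,u_0>0$ such that, for $0<u\le u_0$, with probability at least $1-2e^{-cNu^2}$, the modules $\mathbb M_f$ and $\mathbb M_{f_N}$ have the same number of summands and*
$$d_{\rm B}(\mathbb M_f,\mathbb M_{f_N})=d_{\rm I}(\mathbb M_f,\mathbb M_{f_N})\le u .$$

*Proof.* The first claim is proved at the end of Appendix D. For the second, choose a Sobolev Hilbert space that embeds in $C^{2n+1}(X,\mathbb R^n)$. In this space, $f_N-f$ is an average of $N$ independent, centered, uniformly bounded vectors. Hoeffding's inequality in Hilbert spaces [27] gives $\mathbb P(\|f_N-f\|_{C^{2n+1}}>u)\le2e^{-cNu^2}$. Now apply Theorem 1. ∎

**Measure bifiltration.** Let $\mu$ have a bounded, compactly supported, semialgebraic density on $\mathbb R^D$. Let $\mathbb M$ be the module of the open multifiltration
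$$E_{(r,s)}=\{x\in\mathbb R^D:\ r>0,\ \mu(B(x,r))>-s\},$$
where balls are open. Let $\mathbb M'$ be the module of the multicover bifiltration of $N$ independent samples, indexed in the same way. It is finitely presented.

**Corollary 2.** *One has $\rho(\mathbb M)>0$. Let $\beta\in(0,1)$ and $\varepsilon=C\sqrt{(D+\log(1/\beta))/N}$, where $C$ is a large enough absolute constant. If $\varepsilon<\rho(\mathbb M)/16$, then with probability at least $1-\beta$, the estimated decomposition has the same number of summands as $\mathbb M$, and $d_{\rm B}(\mathbb M,\hat{\mathbb M})\le4\varepsilon$.*

*Proof.* The volumes of a semialgebraic family of bounded sets form a function definable in $\mathbb R_{\rm an,exp}$ [14]. Hence $E$ is definable, and Theorem 2, applied to a constant family, gives $\rho(\mathbb M)>0$. Balls have VC dimension $D+1$. So with probability at least $1-\beta$, the empirical and true masses of all balls differ by at most $\varepsilon/2$ [9]. On this event $d_{\rm I}(\mathbb M,\mathbb M')\le\varepsilon/2$, and Theorem 3 applies. ∎

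Corollary 2 needs no genericity. The same argument applies to any definable target and any finitely presented estimator with a known error bound in $d_{\rm I}$, such as the function-Rips estimator of [3].

**Representations.** In both corollaries, the $m$ true summands are matched bijectively with the estimated ones, at cost at most $\eta=u$ or $\eta=4\varepsilon$. Consider a representation $\mathrm{op}(\{w(M_i)\cdot\phi(M_i)\}_i)$ as in [22], where $w\cdot\phi$ is defined on the summands involved and is $L$-Lipschitz from $d_{\rm I}$ to the sup norm. Its error is then at most $L\eta$ if $\mathrm{op}$ is the mean or the maximum, and at most $mL\eta$ if $\mathrm{op}$ is the sum.

## 5 Conclusion

We have shown that the isometry theorem holds in multiparameter persistence near generic smooth functions and near generic members of definable families. The decompositions of these modules can also be recovered under arbitrary small noise, so they are quantities that one can estimate from data.

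**Limitations.** (1) Our results are local. They take effect below a scale set by the rigidity radius, for which we give no explicit lower bound beyond Proposition 2. (2) They concern true decompositions and the estimator of Definition 3. They do not prove stability of the candidate decompositions of [23], which are the ones used in the experiments of [22]. (3) We have not implemented the estimator.

**Future work.** (1) It would be useful to bound the probability that a random function has a small gap, and to choose $\varepsilon$ from the data. (2) We do not know the least smoothness for which Theorem 1 holds.

## A Two examples

**Genericity is necessary.** Let $X=\mathbb R/2\pi\mathbb Z$ and $k=0$. Let $b:X\to[0,1]$ be a smooth bump function supported in $(-\pi/2,\pi/2)$, such that $\{b>c\}$ is a nonempty arc for $0\le c<1$. For $0\le\theta<1$, set
$$f_\theta(s)=(2,2)-b(s)\,(2,2-\theta)-b(s+\pi)\,(1,2).$$
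The module $\mathbb M_{f_\theta}$ is generated by a class $y$ that exists for $a\gg(0,\theta)$ and a class $y'$ that exists for $a\gg(1,0)$. They are identified for $a\gg(2,2)$.

For $\theta=0$, the module splits as $\langle y\rangle\oplus\langle y'-y\rangle$, and both summands are at distance at least $1$ from zero. For $\theta>0$, each class is alone near its birth corner. An endomorphism must then rescale each class, and the relation forces the two factors to agree, so the module is indecomposable. Thus $f_\theta\to f_0$ in $C^\infty$, while $d_{\rm B}(\mathbb M_{f_\theta},\mathbb M_{f_0})\ge1$.

**Generic functions can have many summands.** Let $X=S^2$ and $k=1$. Take a Morse function $h$ with regular values $c_0<\dots<c_m$ such that $H_1(\{h<c_j\})=0$ for all $j$, and with a bar between any two consecutive $c_j$. Let $g$ be $C^1$-close to $(h,\dots,h)$. If $\min_ia_i=c_j$, then $\{g\ll a\}$ is isotopic to $\{h<c_j\}$ along the gradient lines of $h$. So $\mathbb M_g$ vanishes on the hypersurfaces $\{\min_ia_i=c_j\}$ and splits along them. The $m$ pieces in between are nonzero by stability of $d_{\rm I}$.

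## B Proof of Proposition 1

Let $(\varphi,\psi)$ be the interleaving. By rigidity, the equations
$$\varphi\alpha\psi=\sigma^{2\varepsilon}T(\alpha),\qquad\psi\beta\varphi=\sigma^{2\varepsilon}S(\beta)$$
define linear maps $T:\mathrm{End}(\mathbb M)\to\mathrm{End}(\mathbb M')$ and $S:\mathrm{End}(\mathbb M')\to\mathrm{End}(\mathbb M)$, with $T(1)=1$. One has
$$\sigma^{4\varepsilon}T(\alpha)T(\alpha')=\varphi\alpha\psi\varphi\alpha'\psi=\sigma^{4\varepsilon}T(\alpha\alpha'),\qquad\sigma^{4\varepsilon}S(T(\alpha))=\psi\varphi\alpha\psi\varphi=\sigma^{4\varepsilon}\alpha .$$
Rigidity lets us cancel $\sigma^{4\varepsilon}$. By symmetry, $T$ is an algebra isomorphism with inverse $S$. It therefore maps a complete set of primitive orthogonal idempotents to another one.

Let $e$ be one of these idempotents and let $e'=T(e)$. Then
$$(e\psi e')(e'\varphi e)=\sigma^{2\varepsilon}eS(e')e=\sigma^{2\varepsilon}e,$$
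and likewise $(e'\varphi e)(e\psi e')=\sigma^{2\varepsilon}e'$. So $e\mathbb M$ and $e'\mathbb M'$ are $\varepsilon$-interleaved. Applying this to interleavings whose degrees tend to $d_{\rm I}$ gives $d_{\rm B}\le d_{\rm I}$. ∎

## C Proof of Proposition 2

We will move morphisms along flows that do not preserve the order of $\mathbb R^n$. We first describe morphisms without using this order, in the spirit of [18].

Let $X\subseteq\mathbb R^D$ be a retract of an open neighborhood. This holds for closed manifolds, and for closed definable sets since they are locally compact and locally contractible. Let $B$ be open in a Euclidean space and let $E\subseteq X\times B$ be open. Singular chains have compact support, so a chain in $E_b$ lies in $E_{b'}$ for all $b'$ near $b$. Hence
$$\mathcal H(E)=\bigsqcup_{b\in B}H_k(E_b)$$
is the étale space of a sheaf on $B$, whose sections are locally of the form $b\mapsto[z]$ for a fixed cycle $z$. Its stalks are discrete. Sheaf morphisms are the continuous maps over $B$ that are linear on stalks.

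**Lemma 1.**

1. *Let $z$ be a $k$-cycle in a compact space $C$. Let $h:C\times T\to X$ and $\gamma:T\to B$ be continuous, with $h_s(C)\subseteq E_{\gamma(s)}$ for all $s\in T$. Then $s\mapsto[h_s(z)]\in H_k(E_{\gamma(s)})$ is a continuous map $T\to\mathcal H(E)$.*
2. *A sheaf morphism $\varphi:\mathcal H(E)\to\mathcal H(E')$ commutes with the maps induced by inclusions along any path $\gamma:[0,1]\to B$ on which the slices of $E$ and of $E'$ both increase.*
3. *For open multifiltrations $E$ and $E'$, the sheaf morphisms $\mathcal H(E)\to\mathcal H(E')$ are exactly the module morphisms $\mathbb M_E\to\mathbb M_{E'}$.*

*Proof.* 1. Fix $s_0$. Some neighborhood $W$ of $h_{s_0}(C)$ lies in $E_{\gamma(s)}$ for all $s$ near $s_0$. For $s$ near $s_0$, retracting the straight-line homotopy from $h_{s_0}$ to $h_s$ gives a homotopy in $W$. So $[h_s(z)]=[h_{s_0}(z)]$ in $H_k(E_{\gamma(s)})$.

2. Suppose that $\varphi[z]=[z']$ at $\gamma(0)$. The set of $s$ for which this holds at $\gamma(s)$ is open. If it is not all of $[0,1]$, let $s_0>0$ be the first failure, and write $\varphi[z]=[z'']$ at $\gamma(s_0)$. For $s$ slightly below $s_0$, continuity gives $[z'']=\varphi[z]=[z']$ in $H_k(E'_{\gamma(s)})$. Then $[z'']=[z']$ in the larger slice $E'_{\gamma(s_0)}$ as well, a contradiction.

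3. Sheaf morphisms are module morphisms by Claim 2. Conversely, let $\varphi$ be a module morphism with $\varphi_a[z]=[z']$. For small $\eta>0$, the class $\varphi[z]-[z']$ is defined at $a-\eta\mathbf 1$. It vanishes at $a$, so by compactness of a bounding chain it vanishes at $a-\eta'\mathbf 1$ for some $\eta'\in(0,\eta]$. It then vanishes at all $b\ge a-\eta'\mathbf 1$, which proves continuity. ∎

**Lemma 2.** *Let $\mathbb M$ be the module of an open multifiltration. Suppose that $\sigma^{t-s}:\mathrm{Hom}^s(\mathbb M,\mathbb M)\to\mathrm{Hom}^t(\mathbb M,\mathbb M)$ is bijective for all $0<s<t<\rho$. Then it is also bijective for $s=0$ and $t<\rho$.*

*Proof.* By compactness of chains, $\mathbb M$ is the colimit of the $\mathbb M[-s]$ as $s\to0^+$. Hence $\mathrm{End}(\mathbb M)$ is the inverse limit of the spaces $\mathrm{Hom}(\mathbb M[-s],\mathbb M)=\mathrm{Hom}^s(\mathbb M,\mathbb M)$. ∎

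Now let $X$ be a closed manifold and let $f$ be $C^1$. Set $I(x,a)=\{i:f_i(x)=a_i\}$ if $f(x)\le a$, and $I(x,a)=\varnothing$ otherwise. Note that $I(x',a')\subseteq I(x,a)$ for $(x',a')$ near $(x,a)$.

**Lemma 3.** *Suppose that $t_0>0$ is not a chord length of $f$. Then there are an open interval $J\ni t_0$, a smooth bounded map $v:\mathbb R^n\to\mathbb R^n$, and smooth families of tangent vectors $\xi(x,a),\zeta(x,a)\in T_xX$, such that for all $x$, $a$ and all $u\in J$,*
$$d_xf_i(\xi(x,a))<v_i(a)\quad\text{for }i\in I(x,a),\tag{1}$$
$$d_xf_i(\zeta(x,a))<-v_i(a)-1\quad\text{for }i\in I(x,a+u\mathbf 1).\tag{2}$$

*Proof.* Fix $a_0$. The sets $K_f(a_0)$ and $K_f(a_0+t_0\mathbf 1)$ are disjoint compact convex subsets of $\Delta$, possibly empty. Affine functions on $\Delta$ are restrictions of linear ones. So there is $v\in\mathbb R^n$ with $\langle\lambda,v\rangle>0$ on the first set and $\langle\lambda,-v-\mathbf 1\rangle>0$ on the second.

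By the theorem of the alternative, a system of linear inequalities $\ell_i(\xi)<c_i$, $i\in I$, is solvable if $\langle\lambda,c\rangle>0$ for every $\lambda\in\Delta$ supported in $I$ with $\sum_i\lambda_i\ell_i=0$. For the systems (1) and (2) at $(x,a_0,t_0)$, these $\lambda$ belong to $K_f(a_0)$ and to $K_f(a_0+t_0\mathbf 1)$ respectively. Hence both systems are solvable for every $x$.

Smooth extensions of these solutions remain solutions near $(x,a_0,t_0)$, because the inequalities are strict and the index sets can only shrink. The inequalities are also convex in $(v,\xi,\zeta)$. A finite partition of unity on $X$ therefore gives a triple $(v,\xi,\zeta)$ that works for all $x$ and all $(a,u)$ near $(a_0,t_0)$.

Let $R>\|f\|_\infty+t_0+1$. A finite partition of unity in the variable $a$ gives a triple that works on $[-R-1,R+1]^n$, with a single interval $J\subseteq(0,t_0+1)$. Let $\chi:\mathbb R\to[-R-1,R+1]$ be smooth, nondecreasing, and equal to the identity on $[-R,R]$. Applying $\chi$ to the coordinates of $a$ does not change the index sets in (1) and (2). Precomposing with this map gives the required triple on $\mathbb R^n$. ∎

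*Proof of Proposition 2.* Let $\mathbb M=\mathbb M_f$, let $H^u=\mathrm{Hom}^u(\mathbb M,\mathbb M)$, and let $E[u]=\{(x,a):f(x)\ll a+u\mathbf 1\}$. By Lemma 1, $H^u$ is the space of sheaf morphisms $\mathcal H(E[0])\to\mathcal H(E[u])$. Fix $t_0\in(0,\mathrm{gap}(f))$ and apply Lemma 3.

**Two flows.** Let $\Theta_\tau$ and $\Psi_\tau$ be the flows of $(\xi,v)$ and $(\zeta,-v)$ on $X\times\mathbb R^n$. They are complete, and they cover mutually inverse flows on $\mathbb R^n$. For $\tau\ge0$ and $[u-\tau,u]\subset J$, we claim that
$$\Theta_\tau(E[0])\subseteq E[0],\qquad\Psi_\tau(E[u])\subseteq E[u-\tau].$$
For the second inclusion, follow an orbit $(x(s),a(s))$ that starts in $E[u]$. The functions $f_i(x(s))-a_i(s)-u+s$ are negative at $s=0$. At a first time when one of them vanishes, its derivative would be nonnegative, contradicting (2). The first inclusion follows in the same way from (1).

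**Lowering the degree.** For $\varphi\in H^u$, set
$$R_\tau\varphi=(\Psi_\tau)_*\circ\varphi\circ(\Theta_\tau)_*:\ \mathcal H(E[0])\to\mathcal H(E[u-\tau]).$$
This map covers the identity, is linear on stalks, and is continuous by Lemma 1. Thus $R_\tau\varphi\in H^{u-\tau}$.

Let $c\in\mathbb M(a)$. By Lemma 1, $s\mapsto(\Psi_s)_*\varphi(\Theta_s)_*c$ is a continuous path in $\mathcal H(E[u])$ for $s\in[0,\tau]$. It stays in the stalk over $a$, which is discrete, so it is constant. Comparing its endpoints gives
$$\sigma^\tau R_\tau\varphi=\varphi .$$
Hence $\sigma^\tau:H^{u-\tau}\to H^u$ is surjective. If moreover $u+\tau\in J$, then $R_\tau(\sigma^\tau\varphi)=\sigma^\tau R_\tau\varphi=\varphi$, because $\Psi_\tau$ commutes with inclusions. Hence $\sigma^\tau:H^u\to H^{u+\tau}$ is injective.

**Conclusion.** The maps $H^s\to H^t$ are thus bijective for all $s<t$ near $t_0$. Since $t_0$ was arbitrary, they are bijective for all $0<s<t<\mathrm{gap}(f)$, and for $s=0$ by Lemma 2.

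It remains to check that $\mathrm{End}(\mathbb M)$ is finite dimensional when $\mathrm{gap}(f)>0$. Triangulate $X$ finely, and grade each simplex by the coordinatewise maximum of $f$ on it. This gives a finitely presented module $\mathbb M'$ and an $\eta$-interleaving $(\varphi,\psi)$ with $4\eta<\mathrm{gap}(f)$. Since $\psi(\varphi\alpha\psi)\varphi=\sigma^{4\eta}\alpha$, the map $\alpha\mapsto\varphi\alpha\psi$ embeds $\mathrm{End}(\mathbb M)$ in the finite dimensional space $\mathrm{Hom}^{2\eta}(\mathbb M',\mathbb M')$. ∎

## D Proof of Theorem 1

Every closed smooth manifold is diffeomorphic to a compact analytic submanifold of some $\mathbb R^D$ [26]. We assume that $X$ is one, and we work in $\mathbb R_{\rm an}$. We first show that a chord depends on only $n+1$ points of $X$. Interpolation at these points then reduces the problem to a finite dimensional family.

Say that $\mathbf x=(x_0,\dots,x_n)\in X^{n+1}$ *witnesses* $t>0$ for $f$ if there are $a\in\mathbb R^n$, $\lambda^j\in\Delta$, $\delta_j\in\{0,1\}$ and weights $c_j\ge0$ of sum $1$ such that
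$$(x_j,\lambda^j,a+\delta_jt\mathbf 1)\text{ is critical for all }j,\qquad\sum_{j=0}^n(-1)^{\delta_j}c_j\lambda^j=0.\tag{3}$$
The points $x_j$ may coincide. This condition involves only the *1-jets* of $f$ at $\mathbf x$, that is, its values and differentials at the $x_j$. Pairing the last equation with $\mathbf 1$ gives
$$\sum_{\delta_j=0}c_j=\sum_{\delta_j=1}c_j=\tfrac12.\tag{4}$$

**Lemma 4.** *A number $t>0$ is a chord length of $f$ if and only if it has a witness. If $f$ is analytic, it has finitely many chord lengths.*

*Proof.* By (4), a witness gives a common point of $K_f(a)$ and $K_f(a+t\mathbf 1)$. Conversely, a common point shows that $0\in\mathbb R^n$ is a convex combination of vectors $\lambda$ that are critical with $a$, and of negatives of vectors that are critical with $a+t\mathbf 1$. By Carathéodory's theorem, $n+1$ of them suffice.

If $f$ is analytic, its set of chord lengths is definable. Suppose that it contains an interval. By definable choice, on a subinterval we can take the data in (3) to be $C^1$ functions of $t$, with constant $\delta_j$. Wherever $\lambda^j_i>0$, the identity $f_i(x_j)=a_i+\delta_jt$ holds locally. Differentiating it gives
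$$\langle\lambda^j,\dot a\rangle+\delta_j=\sum_i\lambda_i^j\,d_{x_j}f_i(\dot x_j)=0.$$
Multiply by $(-1)^{\delta_j}c_j$ and sum over $j$. By (3) and (4) we get $-\frac12=0$, a contradiction. ∎

Call a finite dimensional space $P$ of analytic maps $\mathbb R^D\to\mathbb R^n$ *interpolating* if there is a continuous map
$$X^{n+1}\times C^{2n+1}(X,\mathbb R^n)\to P,\qquad(\mathbf x,h)\mapsto L_{\mathbf x}h,$$
with two properties:

- (a) The restriction of $L_{\mathbf x}h$ to $X$ has the same 1-jets at $\mathbf x$ as $h$.
- (b) If $h$ is $C^\infty$, then so is $\mathbf x\mapsto L_{\mathbf x}h$. This map depends continuously on $h$, from the $C^\infty$ topology to the $C^1$ topology.

Continuity is required even where points collide. This is why $2n+1$ derivatives are used.

**Lemma 5.** *The space of polynomial maps of degree at most $2n+1$ is interpolating. For a Gaussian density $G$, so is the space $P_G=\{Gp:\ p\text{ polynomial},\ \deg p\le2n+2,\ \int Gp=0\}$.*

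*Proof.* Extend $h$ to $\tilde h$ on $\mathbb R^D$, using a fixed tubular neighborhood and cutoff function. Let $y_0,\dots,y_{2n+1}$ list each $x_j$ twice. Let $S_l=\{s\in\mathbb R^l:s\ge0,\ \sum_is_i\le1\}$, and set
$$L_{\mathbf x}h(y)=\sum_{l=0}^{2n+1}\int_{S_l}D^l\tilde h\Big(y_0+\sum_{i=1}^ls_i(y_i-y_0)\Big)[y-y_0,\dots,y-y_{l-1}]\,ds .$$
This is the Kergin interpolant [19, 24]. It has degree at most $2n+1$, and at a node repeated $q$ times it agrees with $\tilde h$ to order $q-1$. This gives (a). Continuity and (b) are clear from the formula.

For $P_G$, use $G\cdot\big(L_{\mathbf x}(h/G)-c\prod_j\|y-x_j\|^2\big)$, where $c\in\mathbb R^n$ is the unique vector that makes the integral vanish. The correction term has zero 1-jets at $\mathbf x$. ∎

**Lemma 6.** *If $P$ is interpolating and $f$ is $C^\infty$, then $f+q\in\mathcal U$ for almost every $q\in P$.*

*Proof.* Consider the definable sets
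$$Z=\{(p,\mathbf x,t)\in P\times X^{n+1}\times(0,\infty):\mathbf x\text{ witnesses }t\text{ for }p|_X\},\qquad Z_0=\{(p,\mathbf x):(p,\mathbf x,0)\in\overline Z\},$$
which do not depend on $f$. Let $\pi_f(p,\mathbf x)=p-L_{\mathbf x}f$.

**Every exceptional $q$ lies in $\pi_f(Z_0)$.** Suppose that $f+q\notin\mathcal U$. There are $h_l\to0$ in $C^{2n+1}$ such that $f+q+h_l$ has a chord length $t_l\to0$, with witness $\mathbf x_l$. Passing to a subsequence, $\mathbf x_l\to\mathbf x$. The map $p_l=q+L_{\mathbf x_l}(f+h_l)$ has the same 1-jets at $\mathbf x_l$ as $f+q+h_l$, so $(p_l,\mathbf x_l,t_l)\in Z$. In the limit, $(q+L_{\mathbf x}f,\mathbf x)\in Z_0$, and so $q\in\pi_f(Z_0)$.

**If $f$ is a polynomial, then $\pi_f(Z_0)$ has empty interior.** The function $\Gamma(q)=\min(1,\mathrm{gap}(f+q))$ is definable on $P$, and it is positive by Lemma 4. Let $q=\pi_f(p,\mathbf x)$, where $(p,\mathbf x,0)$ is the limit of points $(p_l,\mathbf x_l,t_l)\in Z$. Then $q_l=p_l-L_{\mathbf x_l}f$ tends to $q$. The map $f+q_l$ has the same 1-jets at $\mathbf x_l$ as $p_l$, so $\Gamma(q_l)\le t_l\to0$. Thus $\Gamma$ is discontinuous at $q$. The discontinuities of a definable function form a set with empty interior.

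**If $f$ is smooth, then $\pi_f(Z_0)$ has measure zero.** Write $Z_0$ as a finite union of $C^\infty$ submanifolds. Suppose that the restriction of $\pi_f$ to one of them is a submersion at some point. Polynomials are dense in $C^\infty(X,\mathbb R^n)$, so by (b) the same holds for $\pi_g$ with $g$ a polynomial close to $f$. Then $\pi_g(Z_0)$ has an interior point, contradicting the previous step. So all points are critical, and Sard's theorem concludes. ∎

*Proof of Theorem 1.* Lemmas 5 and 6 give Claim 3. They also give the density of $\mathcal U$, since $C^\infty$ maps are dense in $C^{2n+1}$. The set $\mathcal U$ is open by definition, which completes Claim 1.

For Claim 2, choose a neighborhood $\mathcal V$ of $f$ on which $\mathrm{gap}\ge\rho_0>0$. Shrink it so that $\|g-g'\|_\infty<\rho_0/4$ for $g,g'\in\mathcal V$. This choice depends neither on $k$ nor on the field. Proposition 2 gives $\rho(\mathbb M_g)\ge\rho_0$ on $\mathcal V$, and Proposition 1 concludes. ∎

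*Proof of the first claim of Corollary 1.* Openness holds because $(\mu_i)_i\mapsto f$ is continuous from total variation to $C^{2n+1}$.

For density, let $G=\kappa*\kappa$, and first replace each $\mu_i$ by $(1-\eta)\mu_i+\eta G$ with $\eta>0$ small. Each component of $q\in P_G$ is a linear combination of partial derivatives of $G$. So $q=\kappa*\nu$, where the $\nu_i$ are polynomial multiples of $\kappa$ that have integral zero and depend linearly on $q$. Since $\kappa$ has smaller variance than $G$, one has $|\nu_i|\le\eta G$ for small $q$. The $\mu_i-\nu_i$ are then probability measures, and their associated function is $f+q$. By Lemma 6, $f+q\in\mathcal U$ for some arbitrarily small $q$. ∎

## E Proof of Theorem 2

**The sheaves are piecewise constant.** Apply Hardt triviality to the projection of $\{(x,a,\theta):(x,a)\in E^\theta\}$ to $\mathbb R^n\times\Omega$. This gives a finite definable partition $(A_i)_i$ of $\mathbb R^n\times\Omega$, with a trivialization over each $A_i$. By Claim 1 of Lemma 1, the sheaf $\mathcal H(E^\theta)$ is constant on each slice $\{a:(a,\theta)\in A_i\}$.

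These slices have finitely many connected components, and definable sets have finite dimensional homology. An endomorphism is determined by its action on one stalk in each component. So $\mathrm{End}(\mathbb M_\theta)$ is finite dimensional.

**Small shifts are trivial.** Apply Hardt triviality to the projection $\mathbb R^n\times\Omega\times(0,\infty)\to\Omega\times(0,\infty)$ and to the subsets
$$A_{ij}=\{(a,\theta,t):(a,\theta)\in A_i,\ (a+t\mathbf 1,\theta)\in A_j\}.$$
Refine the resulting partition of $\Omega\times(0,\infty)$ into cells. Over each cell $C$ of $\Omega$, the lowest cell is a band $\{0<t<\rho_C(\theta)\}$, where $\rho_C:C\to(0,\infty]$ is continuous. We will show that $\rho(\mathbb M_\theta)\ge\rho_C(\theta)$ for $\theta\in C$. Both claims then follow, taking for $\Sigma$ the union of the non-open cells and using Proposition 1.

Fix $\theta\in C$ and let $J=(0,\rho_C(\theta))$. Let $\mathcal F$ and $\mathcal G$ be the pullbacks of $\mathcal H(E^\theta)$ to $\mathbb R^n\times J$ by $(a,t)\mapsto a$ and by $(a,t)\mapsto a+t\mathbf 1$. They are the sheaves of the open sets with slices $E^\theta_a$ and $E^\theta_{a+t\mathbf 1}$. The trivialization is a homeomorphism $h$ of $\mathbb R^n\times J$ over $J$ that maps each $\{b\}\times J$ into the $\theta$-slice of a single $A_{ij}$. Hence $h^*\mathcal F$ and $h^*\mathcal G$ are constant on each $\{b\}\times J$.

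Pullback along $\mathbb R^n\times J\to\mathbb R^n$ is an equivalence between sheaves on $\mathbb R^n$ and sheaves that are constant on each $\{b\}\times J$ [17, Proposition 2.7.8]. Restriction to a level $\mathbb R^n\times\{t\}$ is a left inverse of this pullback, so it is the inverse equivalence. Therefore the restriction map
$$\mathrm{Hom}(\mathcal F,\mathcal G)\to\mathrm{Hom}^t(\mathbb M_\theta,\mathbb M_\theta),\qquad\Phi\mapsto\Phi_t,$$
is bijective for every $t\in J$.

By Claim 2 of Lemma 1, applied to the paths $t\mapsto(a,t)$, one has $\Phi_t=\sigma^{t-s}\Phi_s$ for $s<t$ in $J$. So $\sigma^{t-s}$ is bijective from degree $s$ to degree $t$. Lemma 2 gives $\rho(\mathbb M_\theta)\ge\rho_C(\theta)$. ∎

## F Proof of Theorem 3

Let $\varphi:\mathbb M\to\mathbb M'$ and $\psi:\mathbb M'\to\mathbb M$ be an $\varepsilon$-interleaving.

**The algebra.** Define $S:\mathrm{Hom}^{2\varepsilon}(\mathbb M',\mathbb M')\to\mathrm{End}(\mathbb M)$ by $\psi u\varphi=\sigma^{4\varepsilon}S(u)$. It is surjective, since $S(\varphi\alpha\psi)=\alpha$. Composing its defining equation with $\varphi$ and $\psi$ gives
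$$\sigma^{4\varepsilon}u=\sigma^{4\varepsilon}\varphi S(u)\psi.\tag{5}$$
Since $\sigma^{4\varepsilon}$ commutes with all morphisms, we can apply (5) to $u$ and then to $v$, and also to $w$. This gives
$$\sigma^{4\varepsilon}uv=\sigma^{6\varepsilon}\varphi S(u)S(v)\psi,\qquad\sigma^{6\varepsilon}w=\sigma^{6\varepsilon}\varphi S(w)\psi.\tag{6}$$
The map $\alpha\mapsto\sigma^{6\varepsilon}\varphi\alpha\psi$ is injective on $\mathrm{End}(\mathbb M)$, because composing with $\psi$ and $\varphi$ gives $\sigma^{10\varepsilon}\alpha$. By (5), $\sigma^{4\varepsilon}u=0$ if and only if $S(u)=0$. By (6), $\sigma^{4\varepsilon}uv=\sigma^{6\varepsilon}w$ if and only if $S(u)S(v)=S(w)$. So the product of $A$ is well defined, and $S$ induces an isomorphism $A\cong\mathrm{End}(\mathbb M)$.

In particular, the modules $M_i=S(u_i)\mathbb M$ form a decomposition of $\mathbb M$ into indecomposables.

**The images.** Fix $i$, and set $e=S(u_i)$ and $\omega=\varphi e\psi$. Then $\omega^2=\sigma^{2\varepsilon}\omega$. By (5), $Q_i$ is the image of $\sigma^{4\varepsilon}\omega$. This morphism factors as
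$$\mathbb M'[-3\varepsilon]\xrightarrow{\ \sigma^{2\varepsilon}e\psi\ }M_i\xrightarrow{\ \sigma^{2\varepsilon}\varphi\ }\mathbb M'[3\varepsilon],$$
so $Q_i$ is a subquotient of $M_i$.

Write $\sigma^{4\varepsilon}\omega=\iota q$, where $q:\mathbb M'\to Q_i$ is surjective, $\iota:Q_i\to\mathbb M'$ is injective, and both have degree $3\varepsilon$. One has $\omega\iota q=\iota q\omega=\sigma^{2\varepsilon}\iota q$ and $\iota q\iota q=\sigma^{6\varepsilon}\iota q$. Cancelling $\iota$ and $q$ gives
$$\omega\iota=\sigma^{2\varepsilon}\iota,\qquad q\omega=\sigma^{2\varepsilon}q,\qquad q\iota=\sigma^{6\varepsilon}.$$
Let $F=q\varphi e$ and $G=e\psi\iota$, both of degree $4\varepsilon$. Then $FG=q\omega\iota=\sigma^{8\varepsilon}$ and $GF=\sigma^{4\varepsilon}e\psi\omega\varphi e=\sigma^{8\varepsilon}e$. Thus $(F,G)$ is a $4\varepsilon$-interleaving between $M_i$ and $Q_i$.

**The surviving summand.** The module $Q_i$ is finitely presented, so it is a finite sum of indecomposables, with projections $p_l$. By rigidity, $Gp_lF=\sigma^{8\varepsilon}\alpha_l$ for a unique $\alpha_l\in\mathrm{End}(\mathbb M)$. One has $\sum_l\alpha_l=e$ and
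$$\sigma^{16\varepsilon}\alpha_l\alpha_{l'}=Gp_lFGp_{l'}F=\sigma^{8\varepsilon}Gp_lp_{l'}F .$$
Since $16\varepsilon<\rho(\mathbb M)$, the $\alpha_l$ are orthogonal idempotents. As $e$ is primitive, one of them, say $\alpha_0$, equals $e$, and the others vanish.

For $l\ne0$, we get $0=\varphi Gp_lF\psi=\omega\iota p_lq\omega=\sigma^{4\varepsilon}\iota p_lq$. Hence $\sigma^{4\varepsilon}p_l=0$, and this summand is deleted. On the other hand, $\sigma^{4\varepsilon}Gp_0F=\sigma^{12\varepsilon}e\neq0$, so the summand $p_0Q_i$ is kept. Therefore $\hat M_i=p_0Q_i$. It is an indecomposable subquotient of $M_i$, and $(p_0F,Gp_0)$ is a $4\varepsilon$-interleaving between the two.

**Running time.** A morphism out of $\mathbb M'$ is a choice of images for the generators that satisfies the relations. So each space $\mathrm{Hom}^t(\mathbb M',\mathbb M')$ is the kernel of a matrix of polynomial size, and the multiplication table of $A$ is found by linear algebra.

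Over a fixed finite field, a module over a finite dimensional algebra can be decomposed into indecomposables in polynomial time [12]. Decomposing $A$ as a module over itself gives the idempotents $[u_i]$. For fixed $n$, each $Q_i$ is determined by its restriction to a grid of polynomial size. It is computed there by linear algebra and decomposed with [12] again. ∎
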